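\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}

\def\ci{\!\perp\!}
\newcommand{\R}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[]{Bounding Unmeasured Confounding and the Probabilities of Benefit and Harm Through the Imbalance of One Monotone Proxy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound unmeasured confounding from both sides by means of a single nondifferential proxy. We assume that the mean of the proxy and the probability of exposure are monotone in a common function of the confounder. The confounder may be continuous, the outcome mechanism is unrestricted, and the error mechanism of the proxy is unknown. We prove that the difference between the exposed and the unexposed in the probability of any counterfactual event is at most the imbalance of the proxy, divided by an observable measure of its variation. We also determine the exact constraint implied by the distribution of exposure and outcome together with the regression of the proxy on them. Given this information and a nonzero imbalance, we obtain sharp bounds of the probabilities of necessity and of sufficiency, sharp upper bounds of the probabilities of benefit and harm, and a necessary and sufficient condition for their lower bounds to be positive. We find the sharp lower bound of the probability of benefit when the proxy is associated with exposure and outcome in the same direction. For a binary proxy and an explicit open set of observed distributions, this last bound remains sharp given the whole observed distribution.
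\end{abstract}

\maketitle

\begin{figure}[t]
\centering
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (X) {$X$};
\node at (2,0) (Y) {$Y$};
\node at (1,1.2) (U) {$U$};
\node at (2.8,1.2) (V) {$V$};
\path[->] (X) edge (Y);
\path[->] (U) edge (X);
\path[->] (U) edge (Y);
\path[->] (U) edge (V);
\end{tikzpicture}
\caption{The confounder $U$ is unmeasured and its proxy $V$ is measured.}\label{fig:dag}
\end{figure}

\section{Introduction}

Figure \ref{fig:dag} shows the setting of this paper. The exposure $X$ takes the values $x$ and $x'$, both with positive probability. The outcome is $Y$, the unmeasured confounders are $U$, and $V$ is a real-valued proxy of $U$ with finite mean. We write $Y_x$ and $Y_{x'}$ for the counterfactual outcomes. When $Y$ is binary, $y$ is its desired value and $y'$ the other one, and $y_x$ abbreviates the event $Y_x=y$. The probabilities of benefit and harm are then
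\[
p(\text{benefit})=p(y_x,y'_{x'}) \quad\text{and}\quad p(\text{harm})=p(y'_x,y_{x'}).
\]
All that the distribution of $X$ and $Y$ says about the former is \cite{TP}
\begin{equation}\label{eq:TP}
0\le p(\text{benefit})\le p(x,y)+p(x',y').
\end{equation}
In particular, this distribution never shows that anybody benefits.

Pe\~na \cite{Pena} proposes two remedies. The first asks the analyst for four sensitivity parameters, whose role is to bound $p(y_x|x')$ and $p(y_{x'}|x)$. The second uses the proxy instead. It requires $U$ and $V$ to be binary, and it generally bounds each of $p(y_x)$ and $p(y_{x'})$ from one side only. That work leaves open how to go beyond binary variables, and how to combine the two remedies.

We show that the proxy can supply the four numbers that the first remedy needs, however many values $U$ takes. We make three assumptions throughout.
\begin{itemize}
\item[(A1)] $(Y_x,Y_{x'})\ci X|U$, and $Y=Y_X$.
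\item[(A2)] $E[V|U,X,Y]=E[V|U]$.
\item[(A3)] $p(x|U)$ and $E[V|U]$ are monotone functions of one real-valued function of $U$. Neither that function nor the directions need to be known.
\end{itemize}
The first two hold in every structural causal model with the graph in Figure \ref{fig:dag}. The third, which defines a \emph{monotone proxy}, always holds when $U$ is binary. Thus, the setting of \cite{Pena} is a special case of ours. Nothing is assumed about how $U$ affects $Y$.

Our bounds use the proxy only through
\[
T=E[V|X,Y] \quad\text{and}\quad \Delta=E[V|x]-E[V|x'].
\]
We call $\Delta$ the \emph{imbalance} of the proxy. Replacing $V$ with $-V$ if necessary, we take $\Delta\ge0$. The simplest form of our main result is that, if $T$ is not constant, then
\begin{equation}\label{eq:simple}
\big|p(C|x)-p(C|x')\big|\le\frac{\Delta}{\min_\tau E|T-\tau|}
\end{equation}
for every event $C$ determined by $U$, $Y_x$ and $Y_{x'}$. The idea is as follows. A small imbalance has two possible explanations: either the exposed resemble the unexposed, or the proxy barely responds to $U$. Since $V$ is related to $X$ and $Y$ only through $U$, the variation of $T$ shows how much it responds at least. This limits the second explanation.

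Section \ref{sec:confounding} gives the exact form of Equation \ref{eq:simple} for outcomes of any type. Section \ref{sec:benefit} turns it into bounds of $p(\text{benefit})$ and $p(\text{harm})$, and works through an example. Section \ref{sec:discussion} compares the results with earlier work and lists their limitations. The proofs are in the appendices.

\section{Bounds of Unmeasured Confounding Via a Monotone Proxy}\label{sec:confounding}

In this section, $Y$ need not be binary. Let $z_+=\max\{z,0\}$. For $\tau\in\mathbb{R}$ and $r\in[0,1]$, define
\[
L_x(\tau)=E[(\tau-T)_+|x],\qquad H_x(\tau)=E[(T-\tau)_+|x]
\]
and
\[
G_x(r,\tau)=\frac{L_x(\tau)}{r}+\frac{H_x(\tau)}{1-r},
\]
where $0/0=0$ and $c/0=\infty$ for $c>0$. Define $L_{x'}$, $H_{x'}$ and $G_{x'}$ in the same way among the unexposed. These functions determine a region $\R$ of the unit square. A point $(r,r')$ with $r<r'$ belongs to $\R$ if and only if
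\begin{equation}\label{eq:region}
(r'-r)\max\big\{G_x(r,\tau),\,G_{x'}(r',\tau)\big\}\le\Delta\quad\text{for some }\tau.
\end{equation}
A point with $r>r'$ belongs to $\R$ if and only if $(1-r,1-r')$ does, and the diagonal belongs to $\R$. Checking Equation \ref{eq:region} amounts to minimizing a convex function of one variable.

\begin{theorem}\label{thm:valid}
Under (A1)--(A3), every event $C$ determined by $(U,Y_x,Y_{x'})$ satisfies
\[
\big(p(C|x),\,p(C|x')\big)\in\R.
\]
\end{theorem}

Equation \ref{eq:simple} follows because $G_x(r,\tau)\ge E[\,|T-\tau|\,|x]$, and likewise for $x'$. Note that $\R$ is unchanged if $V$ is shifted, multiplied by a positive constant, or contaminated with independent additive noise. Hence, sampling variability aside, the proxy need not be accurate to be useful.

The region $\R$ is the whole square if and only if there is a $\tau$ such that $T\ge\tau$ almost surely among the exposed and $T\le\tau$ almost surely among the unexposed (Lemma \ref{lem:region} in Appendix \ref{app:A}). In words, Theorem \ref{thm:valid} imposes a constraint exactly when the ranges of $T$ in the two groups cannot be separated by a threshold.

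\subsection{Sharpness}

By a \emph{model} we mean a distribution of $(U,X,V,Y_x,Y_{x'})$ that satisfies (A1)--(A3). Its \emph{summary} consists of the distribution of $(X,Y)$ and the regression function $E[V|X,Y]$. A bound is \emph{sharp given the summary} if it equals the infimum or supremum of the bounded quantity over all the models with the observed summary. This notion places no restriction on the range of $V$. We return to this point in Section \ref{sec:binary}.

The next theorem is a converse of Theorem \ref{thm:valid}. It says that the summary cannot exclude, even approximately, a binary confounder whose prevalences lie in $\R$, no matter how it affects the outcome.

\begin{theorem}\label{thm:sharp}
Let $\Delta>0$, and let $(r,r')\in\R$ with $r,r'\in(0,1)$ and $r\ne r'$. Let $Q$ be any distribution of $(B,X,Y_x,Y_{x'})$, with $B\in\{0,1\}$, that reproduces the observed distribution of $(X,Y)$ and satisfies
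\[
(Y_x,Y_{x'})\ci X|B,\qquad Q(B=0|x)=r,\qquad Q(B=0|x')=r'.
\]
For every $\epsilon\in(0,1)$, there is a model with the observed summary and $0<p(x|U)<1$ whose distribution of $(X,Y_x,Y_{x'})$ is within $\epsilon$ of that under $Q$ in total variation. If $Y$ takes finitely many values, then so does $V$ in this model.
\end{theorem}

\begin{corollary}\label{cor:section}
Let $\Delta>0$, and let $A$ be a set of outcomes with $r=p(Y\in A|x)\in(0,1)$. Then
\[
\inf\{r':(r,r')\in\R\}\le p(Y_x\in A|x')\le\sup\{r':(r,r')\in\R\},
\]
and both bounds are sharp given the summary. The same holds for $p(Y_{x'}\in A|x)$ and the set $\{r:(r,r')\in\R\}$, where now $r'=p(Y\in A|x')\in(0,1)$.
\end{corollary}

Thus, the analyst can plot $\R$ once and read the bounds off its vertical and horizontal sections. For a real-valued outcome, letting $A$ range over half-lines gives pointwise sharp bounds of the counterfactual distribution functions.

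\subsection{Bounds of the Average Treatment Effect}

The average treatment effect $\text{ATE}=E[Y_x-Y_{x'}]$ involves two unidentified terms, $E[Y_x|x']$ and $E[Y_{x'}|x]$. Their bounds can be finite even if $Y$ is unbounded. For a random variable $Z$ with quantile function $Q_Z$ among the exposed, let
\[
\Lambda_Z(r)=\int_0^r\big(E[Z|x]-Q_Z(s)\big)\,ds.
\]

\begin{theorem}\label{thm:mean}
In addition to (A1)--(A3), let $p(x|U)>0$, let $Y_x$ be integrable, and let $T$ be nonconstant among the exposed. Then
\[
-\Delta\sup_{0<r<1}\frac{\Lambda_Y(r)}{\Lambda_T(r)}\le E[Y_x|x']-E[Y|x]\le\Delta\sup_{0<r<1}\frac{\Lambda_{-Y}(r)}{\Lambda_T(r)}.
\]
\end{theorem}

To bound $E[Y_{x'}|x]$, exchange $x$ with $x'$ and $V$ with $-V$. For instance, suppose that among the exposed $Y$ is symmetrically distributed and $T$ is linear in $Y$ with slope $b\ne0$. Then the bounds in Theorem \ref{thm:mean} are $\pm\Delta/|b|$. We make no sharpness claim for this theorem, which uses the outcomes of one group only.

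\section{Bounds of $p(\text{benefit})$ and $p(\text{harm})$}\label{sec:benefit}

From now on $Y$ is binary. Let $q=p(y|x)$ and $q'=p(y|x')$, both in $(0,1)$. We state the results for $p(\text{benefit})$. Exchanging $y$ with $y'$ gives those for $p(\text{harm})$ and leaves $\R$ unchanged.

Let $m^*_x$ and $M^*_x$ be the infimum and supremum of $\{r':(q,r')\in\R\}$. Let $m^*_{x'}$ and $M^*_{x'}$ be those of $\{r:(r,q')\in\R\}$. By Theorem \ref{thm:valid},
\[
m^*_x\le p(y_x|x')\le M^*_x\quad\text{and}\quad m^*_{x'}\le p(y_{x'}|x)\le M^*_{x'}.
\]
These four numbers take the place of the sensitivity parameters in \cite{Pena}, but they are computed from the data. To get a feeling for them, write $t_{xy}=E[V|x,y]$ and so on, and let
\[
g_x=t_{xy}-t_{xy'}\quad\text{and}\quad g_{x'}=t_{x'y}-t_{x'y'}.
\]
If $g_x>0$, then dropping $G_{x'}$ from Equation \ref{eq:region} and minimizing $G_x$ over $\tau$ gives
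\begin{equation}\label{eq:closed}
q-\frac{\Delta}{g_x}\le m^*_x\le M^*_x\le q+\frac{\Delta}{g_x}\cdot\frac{\max\{q,1-q\}}{\min\{q,1-q\}}.
\end{equation}

\begin{theorem}\label{thm:benefit}
Under (A1)--(A3),
\begin{align}
p(\text{benefit})&\ge p(x)\,(q-M^*_{x'})_++p(x')\,(m^*_x-q')_+,\label{eq:LB}\\
p(\text{benefit})&\le p(x)\min\{q,1-m^*_{x'}\}+p(x')\min\{M^*_x,1-q'\}.\label{eq:UB}
\end{align}
If $\Delta>0$, then the following also hold.
\begin{itemize}
\item[(a)] The first terms of Equations \ref{eq:LB} and \ref{eq:UB} bound $p(\text{benefit},x)$, and the second terms bound $p(\text{benefit},x')$. These four bounds are sharp given the summary.
\item[(b)] Equation \ref{eq:UB} is sharp given the summary.
\item[(c)] The bound in Equation \ref{eq:LB} is positive if and only if $q>q'$ and $(q,q')\notin\R$. Otherwise, the lower bound 0 is sharp given the summary.
\end{itemize}
\end{theorem}

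The probability of necessity is $p(\text{benefit},x)/p(x,y)$, and the probability of sufficiency is $p(\text{benefit},x')/p(x',y')$. Therefore, part (a) gives their sharp bounds. Note also that if $\Delta=0$ and $T$ is not constant, then $\R$ is the diagonal. Equations \ref{eq:LB} and \ref{eq:UB} then become $(q-q')_+$ and $\min\{q,1-q'\}$, which are the bounds for a randomized trial.

\subsection{Bounds under Concordant Associations}

The two terms in Equation \ref{eq:LB} cannot always be approached simultaneously. We now find the sharp lower bound in the situation where confounding is most often suspected: the exposed do better, but they also have higher values of a proxy that goes with good outcomes.

\begin{theorem}\label{thm:concordant}
In addition to (A1)--(A3), let $\Delta>0$, $q>q'$, $g_x\ge0$ and $g_{x'}\ge0$. Let $\beta$ be the sharp lower bound of $p(\text{benefit})$ given the summary.
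\begin{itemize}
\item[(a)] $\beta>0$ if and only if
\begin{equation}\label{eq:cornfield}
(q-q')\max\{g_x,g_{x'}\}>\Delta.
\end{equation}
\item[(b)] $\beta$ is the infimum of
\[
\Phi(r,r')=p(x)\Big[q-q'\,\frac{1-r}{1-r'}\Big]+p(x')\Big[1-q'-(1-q)\frac{r'}{r}\Big]
\]
over the points $(r,r')\in\R$ with $1-q\le r<r'\le1-q'$.
\item[(c)] Suppose also that $t_{xy}<t_{x'y}$ and $t_{xy'}<t_{x'y'}$. Let
\[
a(\tau)=q\,\frac{t_{x'y}-t_{xy}}{t_{x'y}-\tau}\quad\text{and}\quad a'(\tau)=(1-q')\,\frac{t_{x'y'}-t_{xy'}}{\tau-t_{xy'}}.
\]
Then $\beta$ is the minimum of $p(x)a(\tau)+p(x')a'(\tau)$ over those $\tau\in[t_{x'y'},t_{xy}]$ at which
\begin{equation}\label{eq:J}
(1-q)\,a'\le(1-q'-a')\,a\quad\text{and}\quad q'a\le(q-a)\,a'.
\end{equation}
It is attained by a model in which $U$ has three values and $E[V|U]\in[t_{xy'},t_{x'y}]$.
\end{itemize}
\end{theorem}

The extra condition in part (c) says that, among individuals with the same outcome, the exposed have the lower mean proxy. This is the pattern produced by an exposure that lets individuals with a worse prognosis reach the desired outcome.

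\subsection{Binary Proxies}\label{sec:binary}

If $V\in\{0,1\}$, then the summary determines the whole observed distribution. All our bounds remain valid. However, the models of Theorem \ref{thm:sharp} may have $E[V|U]$ outside $[0,1]$, so knowing that $V$ is binary may allow tighter bounds. There are two cases in which this knowledge gains nothing, or nothing in the limit.

\begin{corollary}\label{cor:binary}
Let $X$, $Y$ and $V$ be binary, with $\Delta>0$.
\begin{itemize}
\item[(a)] Under the conditions of Theorem \ref{thm:concordant}(c), the bound $\beta$ is attained by a model that reproduces the whole distribution of $(X,Y,V)$.
\item[(b)] Let $V_\delta$ equal $V$ with probability $\delta>0$ and a fair coin toss otherwise, independently of everything else. Our bounds are the same for $V_\delta$ as for $V$. Each bound shown above to be sharp given the summary is the limit, as $\delta\to0$, of the sharp bound given the whole distribution of $(X,Y,V_\delta)$.
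\end{itemize}
\end{corollary}

\subsection{Example}

Let $X$ indicate a treatment, $Y$ recovery, $U$ the patient's physical condition, and $V$ whether the patient passed a fitness test before treatment. Suppose that a better condition makes both treatment and passing the test more likely. We do not need to know how it affects recovery. Take the fictitious distribution with $p(x)=0.5$ and
\begin{align*}
p(y|x)&=0.4, & t_{xy}&=0.675, & t_{xy'}&=0.1,\\
p(y|x')&=0.1, & t_{x'y}&=0.9, & t_{x'y'}&=0.2.
\end{align*}
Equation \ref{eq:TP} gives $p(\text{benefit})\in[0,0.65]$.

The pass rates are $0.33$ among the treated and $0.27$ among the untreated, so $\Delta=0.06$. The left-hand side of Equation \ref{eq:cornfield} is $0.3\cdot0.7=0.21$. Hence, some patients benefit. Moreover, Theorem \ref{thm:concordant}(c) applies with
\[
a(\tau)=\frac{0.09}{0.9-\tau}\quad\text{and}\quad a'(\tau)=\frac{0.09}{\tau-0.1}.
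\]
Their average is smallest at $\tau=0.5$, where both equal $0.225$ and Equation \ref{eq:J} holds. For the upper bound, $G_x(0.4,\tau)$ has its minimum $23/60$ at $\tau=0.1$. This gives $M^*_x\le64/115$, with equality because $G_{x'}(64/115,0.1)=23/60$ too. After rounding,
\[
p(\text{benefit})\in[0.225,\,0.478].
\]
The lower end is attained with a binary proxy by Corollary \ref{cor:binary}(a).

If $U$ is known to be binary, then the proxy bounds of \cite{Pena} give $[0,0.381]$, and the two results combine into $[0.225,0.381]$. So, neither method dominates the other for binary $U$. Indeed, in the first proxy example of \cite{Pena} the ranges of $T$ in the two groups are separated, and Theorem \ref{thm:valid} adds nothing.

\section{Discussion}\label{sec:discussion}

We have shown that the imbalance of one monotone proxy limits unmeasured confounding in both directions, and we have determined how much it does so given the summary. This joins the two methods of \cite{Pena}: Equations \ref{eq:LB} and \ref{eq:UB} are the sensitivity bounds derived there, with the parameters replaced by observable quantities.

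The proxy bounds of \cite{Pena} rest on the attenuation of bias by adjustment for $V$ \cite{OV12}, which is extended to ordinal and continuous confounders in \cite{OV13,ZL}. Those results assume that the outcome regression is monotone in $U$, and they place the true effect on one side of the adjusted one. Their monotone exposure mechanism, together with either tapered misclassification or a monotone likelihood ratio, implies (A3) (see Proposition 5 and Lemma A.2 in \cite{ZL}). Thus, our bounds apply in those settings, without the assumption on the outcome.

Two-sided bounds from one auxiliary variable exist under other assumptions. Those in \cite{Chen} require a monotone outcome regression, and that $U$ affects the auxiliary variable more strongly than it affects the exposure. Those in \cite{Ghassami} require a nonnegative bridge function, and their outcome proxy bounds also collapse when $V$ is independent of $X$. For a binary nondifferential proxy, a bridge function forces the outcome regression or the odds of exposure to be an affine function of $E[V|U]$. Point identification from one proxy needs further information, such as the error mechanism \cite{KP}; see also \cite{VPW}.

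One side of our bounds has close precedents. The value $q-\Delta/g_x$ in Equation \ref{eq:closed} is the one identified by control outcome calibration \cite{COCA,SPC}, which assumes that $V\ci X|Y_x$. D'Haultf{\oe}uille \cite{DH} shows that such a value becomes a one-sided bound when selection is monotone in the auxiliary variable given the outcome. That monotonicity is an instance of conditional association in latent variable models \cite{HR}, and the linear counterpart of the bound is reverse regression \cite{Frisch}. We therefore claim no novelty for the leftmost inequality in Equation \ref{eq:closed}. The opposite bound in \cite{DH} requires selection to be monotone in the outcome as well. To our knowledge, what is new here is that both sides, and indeed all counterfactual events, are bounded without any such assumption, together with the region $\R$ and the sharpness results.

Our work also relates to the practice of checking balance on a negative control or a poorly measured confounder \cite{Rosenbaum,Lipsitch,Pei}. Theorem \ref{thm:valid} says how much bias can remain after such a check. Equation \ref{eq:cornfield} resembles a Cornfield condition \cite{DV}, except that all its terms are observable. As for technique, $r(1-r)G_x(r,\tau)$ is the expected quantile loss of \cite{KB}, and the proofs rely on the inequalities of Chebyshev and Jensen.

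Measured covariates can be handled by applying the results within each stratum where (A1)--(A3) hold. One can even stratify by a discrete proxy. Suppose that $V\ci(X,Y_x,Y_{x'})|U$, and let $v$ and $v'$ be two values of $V$ such that $p(v|U)>0$ and $\tilde V=p(v'|U)/p(v|U)$ satisfies (A3). Although $\tilde V$ is unobserved, its regression $E[\tilde V|X,Y,v]=p(v'|X,Y)/p(v|X,Y)$ is observed. Hence, Theorem \ref{thm:valid} bounds the confounding that remains within the stratum $V=v$.

Finally, we note three limitations. First, (A3) is a substantive assumption, which can fail when $U$ has several components that affect $X$ and $V$ differently. It cannot simply be dropped. Suppose that $p(x|u)$ and $E[V|u]$ move strictly together between two values of $U$, and strictly oppositely between another two. Then some distribution on these values gives $\Delta=0$, and Equation \ref{eq:simple} fails for the outcome $Y=U$. Second, we have not determined the sharp lower bound of $p(\text{benefit})$ when it is positive and Theorem \ref{thm:concordant} does not apply. Nor have we determined the sharp bounds given the whole distribution of $V$, beyond Corollary \ref{cor:binary}. Third, we have ignored sampling variability, which matters most when the proxy is weak.

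\appendix

\section{Proofs of the Results in Section \ref{sec:confounding}}\label{app:A}

Let $\mu=E[V|x]$ and $\mu'=E[V|x']$. We repeatedly use that
\begin{equation}\label{eq:parity}
H_x(\tau)-L_x(\tau)=\mu-\tau\quad\text{and}\quad H_{x'}(\tau)-L_{x'}(\tau)=\mu'-\tau.
\end{equation}
Primes never denote derivatives.

\begin{lemma}\label{lem:region}
The region $\R$ has the following properties.
\begin{itemize}
\item[(a)] If $(r,r')\in\R$ and $r\le s\le s'\le r'$, then $(s,s')\in\R$.
\item[(b)] The minimum over $\tau$ of $\max\{G_x(r,\tau),G_{x'}(r',\tau)\}$ exists and is continuous in $(r,r')\in(0,1)^2$. Hence, $\R$ is relatively closed in $(0,1)^2$. If $\Delta>0$, it contains a neighborhood of each point $(r,r)$ with $0<r<1$.
\item[(c)] $\R=[0,1]^2$ if and only if $L_x(\tau)=H_{x'}(\tau)=0$ for some $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In Equation \ref{eq:region}, the coefficients of $L_x$, $H_x$, $L_{x'}$ and $H_{x'}$ are
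\[
\frac{r'}{r}-1,\qquad 1-\frac{1-r'}{1-r},\qquad 1-\frac{r}{r'},\qquad \frac{1-r}{1-r'}-1.
\]
None of them grows when $r$ increases or $r'$ decreases.

(b) The maximum is jointly continuous in $(r,r',\tau)$ and is at least $|\mu-\tau|$. So, locally in $(r,r')$, the minimization may be restricted to a fixed compact interval.

(c) By (a), $\R$ is the whole square if and only if $(0,1)\in\R$. For $G_x(0,\tau)$ and $G_{x'}(1,\tau)$ to be finite, we need $L_x(\tau)=H_{x'}(\tau)=0$. In that case they equal $\mu-\tau$ and $\tau-\mu'$, which are nonnegative and sum to $\Delta$.
\end{proof}

\begin{lemma}\label{lem:check}
Let $0\le r<r'\le1$. Suppose that $\lambda\ge L_x(\tau)$, $h\ge H_x(\tau)$, $\lambda'\ge L_{x'}(\tau)$ and $h'\ge H_{x'}(\tau)$ for some $\tau$, and that
\[
\Delta=(h-\lambda)-(h'-\lambda'),\qquad r'\lambda\le r\lambda',\qquad(1-r)h'\le(1-r')h.
\]
Then $(r,r')\in\R$.
\end{lemma}

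\begin{proof}
Put $\xi_0=\lambda'/r'$ and $\eta_0=h/(1-r)$. Then $\lambda\le r\xi_0$ and $h'\le(1-r')\eta_0$. So, $G_x(r,\tau)$ and $G_{x'}(r',\tau)$ are both at most $\xi_0+\eta_0$, while
\[
\Delta\ge(1-r)\eta_0-r\xi_0-(1-r')\eta_0+r'\xi_0=(r'-r)(\xi_0+\eta_0).\qedhere
\]
\end{proof}

\subsection*{The rank of an individual}

Orient the function of $U$ in (A3) so that $p(x|U)$ is nondecreasing in it. By (A2), the covariance of $p(x|U)$ and $E[V|U]$ is $p(x)p(x')\Delta\ge0$. If $E[V|U]$ is nonincreasing, this forces one of the two to be almost surely constant. In every case, then, we may take both to be nondecreasing.

Append an independent uniform variable to $U$ and use it to break ties. This preserves (A1)--(A3). It yields a function $S$ of $U$, uniform on $(0,1)$, such that almost surely
\[
p(x|U)=e(S)\quad\text{and}\quad E[V|U]=t(S),
\]
with $e$ and $t$ nondecreasing on $(0,1)$. By (A2), $T=E[t(S)|X,Y]$. Let $F(s)=p(S\le s|x)$ and $F'(s)=p(S\le s|x')$. These have densities $e/p(x)$ and $(1-e)/p(x')$. Thus, both are continuous, $F$ is convex and $F'$ is concave.

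We need two facts. First, Chebyshev's inequality says that two nondecreasing functions of $S$ have nonnegative covariance given $S\in I$, for any interval $I$. Hence, for any integrable nondecreasing $z$,
\begin{equation}\label{eq:cheb}
p(S\in I|x)\,E[z(S)1_{S\in I}|x']\le p(S\in I|x')\,E[z(S)1_{S\in I}|x].
\end{equation}
Second, let $C$ be determined by $(U,Y_x,Y_{x'})$, with $s=p(C)\in(0,1)$. Then
\begin{equation}\label{eq:bath}
F(s)\le p(C|x)\quad\text{and}\quad p(C|x')\le F'(s).
\end{equation}
To see this, let $\varphi=p(C|U)$, so that $p(C,x)=E[\varphi\,e(S)]$ by (A1). Taking expectations in $(1_{S\le s}-\varphi)(e(s)-e(S))\ge0$ gives the first inequality. The second follows because $C$ and $\{S\le s\}$ have the same probability.

\begin{proof}[Proof of Theorem \ref{thm:valid}]
By the symmetry of $\R$, we may assume that $p(C|x)<p(C|x')$. Let $s=p(C)$, $r=F(s)$ and $r'=F'(s)$. By Equation \ref{eq:bath}, $r\le p(C|x)<p(C|x')\le r'$. So, by Lemma \ref{lem:region}(a), it suffices to show that $(r,r')\in\R$.

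Let $\tau=t(s)$, $\lambda=E[(\tau-t(S))_+|x]$ and $h=E[(t(S)-\tau)_+|x]$. Define $\lambda'$ and $h'$ likewise given $x'$. By Jensen's inequality, these four numbers are at least $L_x(\tau)$, $H_x(\tau)$, $L_{x'}(\tau)$ and $H_{x'}(\tau)$, respectively. Moreover, $h-\lambda=\mu-\tau$ and $h'-\lambda'=\mu'-\tau$. Equation \ref{eq:cheb} with $z=t-\tau$ gives $r'\lambda\le r\lambda'$ for $I=(0,s]$, and $(1-r)h'\le(1-r')h$ for $I=(s,1)$. Now apply Lemma \ref{lem:check}.
\end{proof}

\subsection*{The slack in Equation \ref{eq:region}}

For $0<r<r'<1$ and any $\tau$, define
\begin{gather*}
K=\frac{\Delta}{r'-r},\qquad\xi=\tau-\mu+(1-r)K,\qquad\eta=\mu-\tau+rK,\\
c=r(1-r)\big[K-G_x(r,\tau)\big],\qquad c'=r'(1-r')\big[K-G_{x'}(r',\tau)\big].
\end{gather*}
The inequality in Equation \ref{eq:region} holds at $\tau$ if and only if $c\ge0$ and $c'\ge0$. Note that also $\xi=\tau-\mu'+(1-r')K$ and $\eta=\mu'-\tau+r'K$. Substituting Equation \ref{eq:parity} into $c$ and $c'$ gives
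\begin{equation}\label{eq:slack}
\begin{aligned}
L_x(\tau)+c&=r\xi, & H_x(\tau)+c&=(1-r)\eta,\\
L_{x'}(\tau)+c'&=r'\xi,\qquad & H_{x'}(\tau)+c'&=(1-r')\eta.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Relabeling $B$ if necessary, assume that $r<r'$. Choose $\tau$ with $c,c'\ge0$, so that $\xi,\eta\ge0$ by Equation \ref{eq:slack}. Let $P$ and $P'$ be the observed distributions of $Y$ given $x$ and $x'$. For a value $o$ of the outcome, define
\[
f(o)=(\tau-E[V|x,Y=o])_++c,\qquad k(o)=(E[V|x,Y=o]-\tau)_++c.
\]
Define $f'$ and $k'$ likewise from $x'$ and $c'$. By Equation \ref{eq:slack}, $f$ and $k$ have means $r\xi$ and $(1-r)\eta$ under $P$, while $f'$ and $k'$ have means $r'\xi$ and $(1-r')\eta$ under $P'$.

Draw $(B,X)$ from $Q$, and independently draw $N\in\{0,1\}$ with $p(N=1)=\epsilon$. If $N=0$, draw $(Y_x,Y_{x'})$ from $Q$ given $B$. If $N=1$, draw it from $P\times P'$. This reproduces the distribution of $(X,Y)$, and it is within $\epsilon$ of $Q$ in total variation. Let $U=(B,N,Y_x,Y_{x'})$ and
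\[
V=\begin{cases}
\tau & \text{if } N=0,\\[1mm]
\tau-\dfrac{f(Y_x)f'(Y_{x'})}{\epsilon\,r\,r'\,\xi} & \text{if } N=1 \text{ and } B=0,\\[3mm]
\tau+\dfrac{k(Y_x)k'(Y_{x'})}{\epsilon\,(1-r)(1-r')\,\eta} & \text{if } N=1 \text{ and } B=1.
\end{cases}
\]
If $\xi$ or $\eta$ is zero, the corresponding numerator vanishes almost surely and we read the fraction as 0.

Assumptions (A1) and (A2) hold because $Y_x$, $Y_{x'}$ and $V$ are functions of $U$. We have $p(x|U)=Q(x|B)\in(0,1)$, which is larger for $B=1$ because $r<r'$. Since $V\le\tau$ when $B=0$ and $V\ge\tau$ when $B=1$, both $p(x|U)$ and $V$ are nondecreasing functions of $V+B$. So, (A3) holds. Finally, given $x$ and $Y=o$, the events $\{N=1,B=0\}$ and $\{N=1,B=1\}$ have probabilities $\epsilon r$ and $\epsilon(1-r)$, and $Y_{x'}$ has distribution $P'$ on both. The conditional mean of $V$ is therefore $\tau-f(o)+k(o)$, which is the observed one. The same calculation applies given $x'$.
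\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:section}]
The bounds are valid by Theorem \ref{thm:valid} with $C=\{Y_x\in A\}$. By Lemma \ref{lem:region}, the supremum exceeds $r$, and it is approached by values $r'\in(r,1)$ with $(r,r')\in\R$. For such an $r'$, define $Q$ as follows. Given $B=0$, let $Y_x$ have the observed distribution of $Y$ given $x$ and $Y\in A$. Given $B=1$, let it have that given $x$ and $Y\notin A$. Draw $Y_{x'}$ independently from $P'$. Then $Q$ reproduces the distribution of $(X,Y)$ and $Q(Y_x\in A|x')=r'$, so Theorem \ref{thm:sharp} applies. The infimum is handled by complementing $A$. The statement for $Y_{x'}$ follows by exchanging the roles of the two counterfactual outcomes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
All the expectations without a stated condition are taken given $x$. Note that $\Lambda_Z(r)$ is the maximum of $E[\varphi(EZ-Z)]$ over the random variables $0\le\varphi\le1$ with $E\varphi=r$. The maximum is attained by selecting the lowest values of $Z$. For $Z=T$, the maximizer can be taken to be a function of $T$, and then $E[\varphi T]=E[\varphi\,t(S)]$. Hence, $\Lambda_T\le\Lambda_{t(S)}$.

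The weight $\omega=p(x)(1-e(S))/(p(x')e(S))$ is nonincreasing in $S$. For $Z=t(S)$ and for $Z=Y_x$, (A1) and Fubini's theorem give
\[
E[Z|x']-EZ=E[\omega(Z-EZ)]=\int_0^\infty E[1_{\omega>\gamma}(Z-EZ)]\,d\gamma.
\]
Let $r_\gamma=p(\omega>\gamma|x)$. The event $\{\omega>\gamma\}$ selects the lowest values of $S$. So, for $Z=t(S)$ the integrand equals $-\Lambda_{t(S)}(r_\gamma)$, and therefore
\[
\int_0^\infty\Lambda_T(r_\gamma)\,d\gamma\le\Delta.
\]
For $Z=Y_x$, the integrand lies between $-\Lambda_Y(r_\gamma)$ and $\Lambda_{-Y}(r_\gamma)$. All these functions vanish at 0 and 1, and $\Lambda_T>0$ on $(0,1)$. Bounding $\Lambda_Y$ and $\Lambda_{-Y}$ by the stated multiples of $\Lambda_T$ completes the proof.
\end{proof}

\section{Proofs of the Results in Section \ref{sec:benefit}}\label{app:B}

\begin{proof}[Proof of Theorem \ref{thm:benefit}]
Among the unexposed, $y'_{x'}$ has probability $1-q'$, and $y_x$ has a probability in $[m^*_x,M^*_x]$. The Fr\'echet inequalities give
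\[
(m^*_x-q')_+\le p(\text{benefit}|x')\le\min\{M^*_x,1-q'\}.
\]
The same argument among the exposed gives the other two terms. This proves Equations \ref{eq:LB} and \ref{eq:UB}. For sharpness, it suffices to exhibit suitable distributions $Q$ in Theorem \ref{thm:sharp}.

(a) Take $(q,r')\in\R$ with $r'\in(0,1)$ and $r'\ne q$, and let $Y_x=y$ if and only if $B=0$. By Lemma \ref{lem:region}, $r'$ can be arbitrarily close to $m^*_x$ or to $M^*_x$. Since $B$ and $Y_x$ determine each other, the distribution of $Y_{x'}$ given $B$ can be chosen to produce any joint distribution of $(Y_x,Y_{x'})$ given $x'$ with $Q(y_x|x')=r'$ and $Q(y_{x'}|x')=q'$. This includes those attaining the Fr\'echet bounds. The exposed are handled by letting $B$ determine $Y_{x'}$ instead.

(b) Suppose that $q<1-q'$. In the construction above, let $r'$ increase to $\min\{M^*_x,1-q'\}$, and let $y_x$ imply $y'_{x'}$. This is possible because $r'\le1-q'$. Then $Q(\text{benefit})=p(x)q+p(x')r'$. This tends to the bound in Equation \ref{eq:UB}, because $1-m^*_{x'}\ge1-q'>q$.

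If $q>1-q'$, let $B$ determine $Y_{x'}$, let $Q(y'_{x'}|x)$ increase to $\min\{q,1-m^*_{x'}\}$, and let $y'_{x'}$ imply $y_x$. Then $Q(\text{benefit})$ tends to the bound again, because $M^*_x\ge q>1-q'$.

If $q=1-q'$, the bound equals $q$. Take any admissible $(r,r')$, let the counterfactual outcomes be independent of $(B,X)$, and let $y_x$ coincide with $y'_{x'}$.

(c) If $q>q'$ and $(q,q')\notin\R$, then $m^*_x>q'$ by Lemma \ref{lem:region}(a) and (b). So, the bound is positive. In the remaining cases there is a $Q$ without benefit, which shows that the bound is 0 and sharp. If $q>q'$ and $(q,q')\in\R$, take $(r,r')=(q,q')$, and let both counterfactual outcomes equal $y$ if and only if $B=0$. If $q\le q'$, let them be independent of $(B,X)$, with $y_x$ implying $y_{x'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concordant}(a)]
Call $(1-q,1-q')$ the \emph{null point}. By Theorem \ref{thm:benefit}(c), $\beta=0$ if and only if the null point is in $\R$. The convex function $G_x(1-q,\cdot)$ has minimum $g_x$, attained on $[t_{xy'},t_{xy}]$. Likewise, $G_{x'}(1-q',\cdot)$ has minimum $g_{x'}$, attained on $[t_{x'y'},t_{x'y}]$. Hence, Equation \ref{eq:cornfield} excludes the null point from $\R$.

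Conversely, suppose that Equation \ref{eq:cornfield} fails. If the two intervals meet, a common $\tau$ shows that the null point is in $\R$. If they do not, then $t_{x'y}<t_{xy'}$ because $\Delta>0$, and $\R$ is the whole square by Lemma \ref{lem:region}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concordant}(b)]
Let $\mathcal{D}$ be the set of points in the statement. It is nonempty by Lemma \ref{lem:region}(b), and $0\le\Phi<q-q'$ on it. For $(r,r')\in\mathcal{D}$, define $Q$ as follows. If $B=0$, then $Y_{x'}=y'$, and $Y_x=y'$ with probability $(1-q)/r$. If $B=1$, then $Y_x=y$, and $Y_{x'}=y$ with probability $q'/(1-r')$. This reproduces $q$ and $q'$, and $Q(\text{benefit})=\Phi(r,r')$. By Theorem \ref{thm:sharp}, $\beta\le\inf_{\mathcal{D}}\Phi$.

For the reverse inequality, fix a model. Since $\Phi$ vanishes at the null point, we may assume that this point is not in $\R$.

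\emph{Step 1: Three blocks of ranks.} Choose $s_1$ and $s_2$ with $F(s_1)=1-q$ and $F'(s_2)=1-q'$. Every point $(F(s),F'(s))$ is in $\R$ by Theorem \ref{thm:valid}. So, by Lemma \ref{lem:region}(a), no $s$ satisfies both $F(s)\le1-q$ and $F'(s)\ge1-q'$. Therefore, $F'(s_1)<1-q'$, $F(s_2)>1-q$ and $s_1<s_2$.

Let $I_1=(0,s_1]$, $I_2=(s_1,s_2]$ and $I_3=(s_2,1)$. Let $\pi_j=p(S\in I_j|x)$ and $\pi'_j=p(S\in I_j|x')$. Then $\pi_1=1-q$ and $\pi'_3=q'$, and all six numbers are positive because $F\le F'$. Since $e$ is nondecreasing,
\[
W:=\pi'_1/\pi_1\;\ge\;\pi'_2/\pi_2\;\ge\;\pi'_3/\pi_3=:w.
\]

\emph{Step 2: A bound in terms of $W$ and $w$.} Apply Equation \ref{eq:bath} to $C=y'_x$. The convex function $F$ is strictly increasing on $[s_1,1]$, so $p(C)\le s_1$ and $p(y'_x|x')\le\pi'_1$. Next, apply it to $C=y'_{x'}$. The concave function $F'$ is strictly increasing on $[0,s_2]$, so $p(C)\ge s_2$ and $p(y_{x'}|x)\le\pi_3$. The Fr\'echet inequalities now give
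\begin{equation}\label{eq:blocks}
p(\text{benefit})\ge p(x)\,[q-q'/w]+p(x')\,[1-q'-(1-q)W].
\end{equation}
If $W=w$, then both equal 1, the right-hand side is $q-q'$, and we are done. Otherwise, let $r=(1-w)/(W-w)$ and $r'=Wr$, so that $1-r'=w(1-r)$. The right-hand side of Equation \ref{eq:blocks} is then $\Phi(r,r')$. From $1=W\pi_1+\pi'_2+w\pi_3$ we get
\[
r=\pi_1+\frac{\pi'_2-w\pi_2}{W-w}\in[\pi_1,\pi_1+\pi_2].
\]
Thus, $r\ge1-q$ and $1-r'\ge w\pi_3=q'$. Also $r<1$, which gives $W>1$ and $r<r'$. It remains to show that $(r,r')\in\R$.

\emph{Step 3: Membership in $\R$.} Let $\tau=E[t(S)|x,S\in I_2]$ and
\begin{align*}
\lambda&=E[(\tau-t(S))1_{S\in I_1}|x], & h&=E[(t(S)-\tau)1_{S\in I_3}|x],\\
\lambda'&=E[(\tau-t(S))1_{S\in I_1\cup I_2}|x'], & h'&=E[(t(S)-\tau)1_{S\in I_3}|x'].
\end{align*}
Then $h-\lambda=\mu-\tau$, $h'-\lambda'=\mu'-\tau$, and $\lambda,h,h'\ge0$. By Equation \ref{eq:cheb}, the mean of $t(S)$ within each block is no larger among the unexposed than among the exposed. Hence, $\lambda'\ge W\lambda$ and $h'\le wh$. These are the last two conditions of Lemma \ref{lem:check}.

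Since $g_x\ge0$, $L_x(\tau)$ is one of the numbers $0$, $(1-q)(\tau-t_{xy'})$ and $\tau-\mu$. The second equals $E[(\tau-t(S))1_{Y=y'}|x]$. It is at most $\lambda$, because $\{S\in I_1\}$ has the same probability as $y'$ given $x$ and selects the lowest values of $t(S)$. The third equals $\lambda-h$. So, $L_x(\tau)\le\lambda$, and Equation \ref{eq:parity} gives $H_x(\tau)\le h$.

In the same way, $H_{x'}(\tau)$ is one of $0$, $q'(t_{x'y}-\tau)$ and $\mu'-\tau$, each of which is at most $h'$. So, $H_{x'}(\tau)\le h'$ and $L_{x'}(\tau)\le\lambda'$. Lemma \ref{lem:check} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concordant}(c)]
The assumptions imply that
\[
t_{xy'}<t_{x'y'}\le\mu'<\mu\le t_{xy}<t_{x'y}.
\]
Let $\tau\in[t_{x'y'},t_{xy}]$ satisfy Equation \ref{eq:J}. Then $0<a\le q$ and $0<a'\le1-q'$, and the following table defines a distribution.
\[
\begin{array}{c|cccc}
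u & (Y_x,Y_{x'}) & p(u|x) & p(u|x') & E[V|u]\\\hline
1 & (y',y') & 1-q & 1-q'-a' & t_{xy'}\\
2 & (y,y') & a & a' & \tau\\
3 & (y,y) & q-a & q' & t_{x'y}
\end{array}
\]
The definitions of $a$ and $a'$ say that $E[V|x,y]$ and $E[V|x',y']$ take their observed values, and the other two conditional means clearly do. Equation \ref{eq:J} says that $p(x|u)$ is nondecreasing in $u$. So, this is a model with the observed summary, and its probability of benefit is $p(x)a+p(x')a'$. It remains to show that one of these models attains $\beta$.

The null point is not in $\R$, by part (a) and
\[
\Delta-(q-q')g_x=q'(t_{xy}-t_{x'y})+(1-q')(t_{xy'}-t_{x'y'})<0.
\]
By compactness, $\Phi$ has a minimizer $(r,r')$ on $\R\cap\{1-q\le r\le r'\le1-q'\}$. It lies in $\mathcal{D}$, because $\Phi=q-q'$ on the diagonal. The function $\Phi$ is strictly increasing in $r$ and strictly decreasing in $r'$, and $(r,r')$ is not the null point. So, by Lemma \ref{lem:region}(b), no $\tau$ makes the inequality in Equation \ref{eq:region} strict. In the notation of Equation \ref{eq:slack}, $c$ and $c'$ are never both positive.

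We claim that $c=c'=0$ at some $\tau\in[t_{x'y'},t_{xy}]$. Since $r\ge1-q$, the function $c$ of $\tau$ is nondecreasing up to $t_{xy}$ and decreasing afterwards. Since $r'\le1-q'$, the function $c'$ is increasing up to $t_{x'y'}$ and nonincreasing afterwards. Therefore,
\[
J=\{\tau\in[t_{x'y'},t_{xy}]:c\ge0\text{ and }c'\ge0\}
\]
is a nonempty closed interval, covered by the closed sets $\{c=0\}$ and $\{c'=0\}$.

At the right end of $J$ we have $c'=0$. This follows by continuity if that end is below $t_{xy}$. If it equals $t_{xy}$, then $H_x=0<H_{x'}$ there, so Equation \ref{eq:slack} gives $\eta>0$ and $c>0$, which forces $c'=0$. Symmetrically, $c=0$ at the left end of $J$, using that $L_{x'}=0<L_x$ at $t_{x'y'}$. As $J$ is connected, the two closed sets meet in $J$, which proves the claim.

At this $\tau$, Equation \ref{eq:slack} gives
\begin{align*}
(1-q)\frac{r'}{r}&=(1-q)\frac{L_{x'}(\tau)}{L_x(\tau)}=(1-q')\frac{\tau-t_{x'y'}}{\tau-t_{xy'}}=1-q'-a',\\
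q'\frac{1-r}{1-r'}&=q'\frac{H_x(\tau)}{H_{x'}(\tau)}=q\,\frac{t_{xy}-\tau}{t_{x'y}-\tau}=q-a.
\end{align*}
Hence, $\beta=\Phi(r,r')=p(x)a+p(x')a'$. Finally, let $W=r'/r$ and $w=(1-r')/(1-r)$. The numbers $d_0=r-(1-q)$ and $d_1=(1-r'-q')/w$ are nonnegative, and they satisfy $a=d_0+d_1$ and $a'=Wd_0+wd_1$. So, $wa\le a'\le Wa$. By the last display, this is Equation \ref{eq:J}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:binary}]
(a) In the model of Theorem \ref{thm:concordant}(c), $E[V|U]\in[0,1]$. So, we may draw $V$ given $U$ from the Bernoulli distribution with that mean.

(b) Passing from $V$ to $V_\delta$ replaces $T$ with $\delta T+(1-\delta)/2$, which leaves $\R$ unchanged. Undoing this affine map turns any model for $(X,Y,V_\delta)$ into a model with the original summary, so the bounds remain valid. Conversely, we have approached each sharp bound by models from Theorem \ref{thm:sharp}, in each of which $E[V|U]$ takes finitely many values. For any one of them, $\delta E[V|U]+(1-\delta)/2$ lies in $[0,1]$ once $\delta$ is small enough. A Bernoulli proxy with this conditional mean reproduces the distribution of $(X,Y,V_\delta)$.
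\end{proof}

\end{document}
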